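# On the empirical process term in cross-fitting with correlated units

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal machine learning, cross-fitting is used to remove an empirical process term from the error of an estimator. Balkus, Laith and Hejazi (2026) state that an ordinary random split makes this term $o_{\mathsf P}(1/r_n)$ for correlated units, provided the data obey a central limit theorem at rate $r_n$ and the learner has mean squared error $o(1/r_n)$. We show that this statement is false, even for pairwise independent uniform observations, so it cannot be proved at full strength. We give a short proof of a corrected theorem with the same split, the same condition on the learner and the same conclusion. The central limit theorem is replaced by a bound on the pairwise dependence that remains once the training fold is known. This bound holds for small independent clusters and for $m$-dependent time series. If the fold size is slightly randomized, it holds whenever the mutual information between the folds is $O(n)$.

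## 1 Introduction

Cross-fitting trains nuisance models on one part of a dataset and evaluates an estimating function on another. For independent units its justification is brief. Given the training fold, the fitted function is fixed and the evaluation units are still independent. Chebyshev's inequality then disposes of the *empirical process term* without any Donsker condition (Schick, 1986; Chernozhukov et al., 2018).

For correlated units, one line of work redesigns the folds to suit clustered data (Chiang et al., 2022), networks (Emmenegger et al., 2025) or time series (Semenova et al., 2023). A second drops cross-fitting and restricts the learner, through its stability (Cao and Leung, 2025) or its function class (Chen and Chiang, 2026). Balkus, Laith and Hejazi (2026), henceforth BLH, propose to keep both the ordinary random split and the arbitrary learner. Their Theorem 1 asserts that a central limit theorem (CLT) and a mean squared error rate suffice. It has since been cited as a guarantee for random splits (Gradina, 2026). We know of no other proof of it and no earlier counterexample.

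Does that theorem have a proof as brief as the one for independent units? **As stated it has no proof, because it is false.** A CLT for fixed functions describes the units before conditioning, whereas the empirical process term depends on their law given the training fold. Conditioning can make pairwise independent units move together.

What should be assumed instead? It is enough that two typical evaluation units be nearly independent given the training fold. The proof is then one truncation and one covariance bound, with no CLT, iterated limit, exponential moment or absolute continuity.

**Contribution.** Section 2 contains three results.

1. Theorem 1 is the corrected theorem and its short proof. It retains BLH's split, error rate and conclusion, for every learner and every rate $r_n$.
2. Theorem 2 reaches the same conclusion from the two quantitative inputs of BLH's argument, the error rate and an $O(n)$ bound on mutual information, provided the fold size is randomized.
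3. Theorem 3 is a counterexample that satisfies all of BLH's assumptions.

Section 3 treats clustered, network and time series data, and Section 4 concludes.

## 2 Cross-fitting theory

### 2.1 Setup

Let $X_1,\dots,X_n$ take values in a standard Borel space, and let $r_n\in[1,\sqrt n]$. Every split below is drawn independently of the data.

**Definition 1 (As-independent sample splitting).** Fix an integer $k\ge2$ and let $t(n)$ be the integer nearest to $n(1-1/k)$. The training fold $S_{\rm train}$ is a uniformly random subset of $\{1,\dots,n\}$ of size $t(n)$. The evaluation fold $S_{\rm eval}$ is its complement.

Write $N=|S_{\rm eval}|$, and let $X_{\rm train}$ and $X_{\rm eval}$ be the data in the two folds. Let $\mathcal T$ be the $\sigma$-field generated by the split and $X_{\rm train}$. A learner uses this information to produce an estimate $\hat f$ of a fixed function $f$. With $h=\hat f-f$, the empirical process term and the mean squared error are

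$$
Z_n=\frac1N\sum_{i\in S_{\rm eval}}\Big(h(X_i)-\mathbb E[h(X_i)\mid\mathcal T]\Big),
\qquad
\delta_n^2=\mathbb E\Big[\frac1N\sum_{i\in S_{\rm eval}}h(X_i)^2\Big].
$$

BLH use three assumptions. In them, $\mathsf P_n$ is the empirical measure and $\mathsf P_{\rm eval}$ is the marginal law of an evaluation unit.

**Assumption 1 (Central limit theorem).** For each fixed $g$ of finite positive variance, the quantity $\sigma_n^2(g)=r_n^2n^{-2}\sum_{i,j}\operatorname{Cov}[g(X_i),g(X_j)]$ is $O(r_n\mathsf P_{\rm eval}g^2/\sqrt n)$, and $r_n(\mathsf P_n-\mathsf P_{\rm eval})g/\sigma_n(g)\rightsquigarrow\mathcal N(0,1)$.

**Assumption 2 (Mean squared error).** $\delta_n^2=o(1/r_n)$.

**Assumption 3 (Absolute continuity).** The joint law of $(X_{\rm train},X_{\rm eval})$ and the product of its two marginals have the same null sets.

Their Theorem 1 claims that Assumptions 1 and 2 imply $Z_n=o_{\mathsf P}(1/r_n)$ under Definition 1. Its proof also invokes Assumption 3.

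### 2.2 Main Theorem

We measure the dependence between random elements $V$ and $W$ by the Hellinger distance $H$, where

$$
H^2=\int(\sqrt p-\sqrt q)^2\,d\mu\ \in[0,2].
$$

Here $p$ is the density of their joint law, $q$ is the density of the product of their marginals, and $\mu$ is any measure dominating both, such as their sum.

For $i,j\in S_{\rm eval}$, including $i=j$, let $H_{ij}$ be this distance for the conditional law of $(X_i,X_j)$ given $\mathcal T$. Set

$$
\Gamma=\frac1{N^2}\sum_{i,j\in S_{\rm eval}}H_{ij}^2,\qquad\gamma_n=\mathbb E\,\Gamma .
$$

**Assumption 4 (Conditional pairwise dependence).** $\gamma_n=O(1/r_n^2)$.

Assumption 4 takes the place of Assumptions 1 and 3. It does not involve the learner. It holds, for example, if the expected fraction of conditionally dependent pairs is $O(1/r_n^2)$, however strong their dependence. We verify it from unconditional hypotheses in Sections 2.3 and 3.

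The theorem needs one lemma, which rests on the standard device of factoring $p-q$ through square roots.

**Lemma 1 (Hellinger covariance bound).** If $|u|\le\tau$, then

$$
\operatorname{Cov}[u(V),u(W)]\le2H\sqrt{\mathbb Eu(V)^2\;\mathbb Eu(W)^2}+\tau^2H^2 .
$$

*Proof.* The covariance is $\int u(x)u(y)(p-q)\,d\mu$, and

$$
p-q=2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2 .
$$

Apply Cauchy–Schwarz to the first term and $|u(x)u(y)|\le\tau^2$ to the second. ∎

**Theorem 1 (As-independent sample splitting, corrected).** For every law of the data, every split and every learner with $\delta_n<\infty$,

$$
\mathbb E|Z_n|\le4\,\delta_n\,\gamma_n^{1/4}. \tag{1}
$$

In particular, under Assumptions 2 and 4, $\mathbb E|Z_n|=o(1/r_n)$, and hence $Z_n=o_{\mathsf P}(1/r_n)$.

*Proof.* We bound the small values of $h$ by their variance and the large values by their mean. Condition on $\mathcal T$, so that $h$ is a fixed function. With all sums over $S_{\rm eval}$, put

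$$
s_i^2=\mathbb E[h(X_i)^2\mid\mathcal T],\qquad v=\frac1N\sum_is_i^2 .
$$

For $\tau>0$ let $u=h\,\mathbf 1\{|h|\le\tau\}$. Lemma 1 and Cauchy–Schwarz over the pairs $(i,j)$ give

$$
\operatorname{Var}\Big[\frac1N\sum_iu(X_i)\Bigm|\mathcal T\Big]
\le\frac1{N^2}\sum_{i,j}\big(2s_is_jH_{ij}+\tau^2H_{ij}^2\big)
\le2v\sqrt\Gamma+\tau^2\Gamma .
$$

The remainder satisfies $|h-u|\le h^2/\tau$, so

$$
\mathbb E\big[\,|Z_n|\bigm|\mathcal T\big]\le\big(2v\sqrt\Gamma+\tau^2\Gamma\big)^{1/2}+\frac{2v}\tau .
$$

At $\tau=v^{1/2}\Gamma^{-1/4}$ the right side equals $(\sqrt3+2)\,v^{1/2}\Gamma^{1/4}$. If $v=0$ or $\Gamma=0$, the same bound follows by letting $\tau\to0$ or $\tau\to\infty$, respectively. Since $\mathbb Ev=\delta_n^2$, Hölder's inequality yields (1). Finally,

$$
r_n\mathbb E|Z_n|\le4\,(r_n\delta_n^2)^{1/2}(r_n^2\gamma_n)^{1/4},
$$

which tends to zero under Assumptions 2 and 4. ∎

Inequality (1) is sharp up to its constant. Fix a split, let $b$ evaluation units equal one common fair sign, set all other units to zero, and take $h(x)=x$. Then $|Z_n|=\delta_n^2=b/N$ and $\gamma_n=(2-\sqrt2)(b/N)^2$, so $|Z_n|\ge\delta_n\gamma_n^{1/4}$.

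### 2.3 Random Fold Sizes

Let $\mathcal I_n$ be the mutual information $I(X_{\rm train};X_{\rm eval})$, computed for each split in Definition 1 and averaged over these splits. BLH's argument relies on the bound $\mathcal I_n=O(n)$. We take that bound as a hypothesis and show that it gives Assumption 4 on average over the fold size.

Let $J_s$ be the average of $I(X_i;X_j\mid X_S)$ over all sets $S$ of size $s$ and all distinct $i,j\notin S$. Fix $\epsilon\in(0,1/2)$ and let $R_n$ be the set of integers in $[\epsilon n,(1-\epsilon)n]$. The next lemma is a version of the *pinning lemma* of Montanari (2008) and Raghavendra and Tan (2012); see also Anari et al. (2024).

**Lemma 2 (Pinning).** If $\mathcal I_n=O(n)$, then $\sum_{s\in R_n}J_s=O(1)$.

*Proof.* Write $t=t(n)$ and list the units in uniformly random order as $V_1,\dots,V_t,W_1,\dots,W_{n-t}$. For each fixed order, two applications of the chain rule give

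$$
I(V;W)=\sum_{a=1}^{t}\sum_{b=1}^{n-t}I(V_a;W_b\mid V_{<a},W_{<b}).
$$

Averaging over the order gives $\mathcal I_n=\sum_{a,b}J_{a+b-2}$. Every term is nonnegative, and $J_s$ appears $\min\{s+1,\,n-1-s,\,t,\,n-t\}$ times. For $s\in R_n$ and large $n$, this count is at least a positive constant times $n$. ∎

**Theorem 2 (Sample splitting with a random fold size).** Suppose $\mathcal I_n=O(n)$. Draw a size $T\in R_n$ with $\max_s\mathbb P(T=s)=O(1/r_n^2)$, and then a uniformly random training fold of size $T$. If Assumption 2 holds for this split, then $Z_n=o_{\mathsf P}(1/r_n)$.

*Proof.* Squared Hellinger distance is at most Kullback–Leibler divergence (Tsybakov, 2009, Lemma 2.4). Given $T=s$, the terms with $i\ne j$ therefore contribute at most $J_s$ to the mean of $\Gamma$. The diagonal contributes at most $2/N$. By Lemma 2 and $r_n^2\le n$,

$$
\gamma_n\le\frac2{\epsilon n}+\sum_{s\in R_n}\mathbb P(T=s)\,J_s=O(1/r_n^2).
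$$

Theorem 1 now applies. ∎

To cross-fit in this way, fix any $\epsilon\in(0,1/(4k)]$, shuffle the units and cut the list at $k-1$ independent points. Draw the $j$th cut uniformly from the integers within $\epsilon r_n^2$ of $\lfloor jn/k\rfloor$. For large $n$, each of the $k$ resulting splits meets the size conditions of Theorem 2. No unit is discarded, and the dependence structure need not be known.

### 2.4 A Counterexample

We now show that BLH's theorem needs a correction. The construction combines two classical ideas: limited independence from linear forms over a finite field (Joffe, 1974) and threshold secret sharing (Blakley, 1979; Shamir, 1979). The training fold reveals all but one bit of a hidden vector. The missing bit then sets the sign of about half of the terms in $Z_n$.

**Theorem 3 (Failure of the original statement).** Fix $k\ge2$ and a function $f$, and use Definition 1. There is a single sequence $X_1,X_2,\dots$ of pairwise independent $\mathrm{Uniform}[0,1]$ variables with the following properties.

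1. Assumption 1 holds for every choice of $r_n$, Assumption 3 holds, and $\mathcal I_n=O(n)$.
2. For any positive numbers $\alpha_n$, some learner satisfies $\sup_x|\hat f(x)-f(x)|\le\alpha_n$ and
$$
\limsup_{n\to\infty}\ \mathbb P\big(|Z_n|\ge\alpha_n/3\big)\ge1/4 .
$$

In particular, if $r_n\to\infty$ and $\alpha_n=r_n^{-2/3}$, then Assumptions 1–3 all hold, but $r_nZ_n$ is not even bounded in probability.

*Proof.* We build the binary digits of the observations in independent layers. Layer $\ell\ge1$ is designed for sample size $n_\ell$, where $n_0=2$ and $n_\ell=n_{\ell-1}^2$.

*The data.* Let $d_\ell=t(n_\ell)+1$. For layer $\ell$, draw a fair coin and uniform vectors $\theta_\ell,A_{1\ell},A_{2\ell},\dots\in\mathbb F_2^{d_\ell}$, all independently. Let $G_\ell$ be the event that every $n_{\ell-1}$ of the vectors $A_{1\ell},\dots,A_{n_\ell\ell}$ are linearly independent. A union bound over subsets that could sum to zero gives

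$$
\mathbb P(G_\ell^c)\le n_\ell^{\,n_{\ell-1}}\,2^{-d_\ell}\le n_\ell^{\sqrt{n_\ell}}\,2^{-n_\ell/2}\to0 .
$$

Call the layer *active* if $G_\ell$ occurs and its coin shows heads. If the layer is active and $i\le n_\ell$, set $B_{i\ell}=\langle\theta_\ell,A_{i\ell}\rangle$. Otherwise let $B_{i\ell}$ be a fresh fair bit. Let $X_i$ have binary expansion $A_{i1},B_{i1},A_{i2},B_{i2},\dots$.

Let $\mathcal A$ be generated by all the $A_{i\ell}$ and all the coins. Linearly independent linear forms in a uniform vector are independent fair bits. This gives the following fact.

> $(\ast)$ Given $\mathcal A$, the layers are independent. The bits $(B_{i\ell})_{i\in F}$ are independent and fair if the vectors $(A_{i\ell})_{i\in F}$ are linearly independent, and also if $|F|\le n_{\ell-1}$.

*Assumption 1.* Since $n_{\ell-1}\ge2$, fact $(\ast)$ shows that the $X_i$ are uniform and pairwise independent. Hence

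$$
\sigma_n^2(g)=\frac{r_n^2}{n}\operatorname{Var}g(X_1)\le\frac{r_n}{\sqrt n}\,\mathsf P_{\rm eval}g^2 .
$$

For the CLT, let $g_\ell$ be the conditional expectation of $g$ given the digits in the first $\ell$ layers. The variables $g_\ell(X_i)$ with $i>n_\ell$ are i.i.d., so the CLT holds for $g_\ell$. By pairwise independence, $\sqrt n(\mathsf P_n-\mathsf P_{\rm eval})(g-g_\ell)$ has second moment at most $\|g-g_\ell\|_2^2$ for every $n$. This tends to zero as $\ell\to\infty$, so the CLT holds for $g$. The same argument applies to averages over the evaluation fold alone.

*Assumption 3 and the information bound.* Let $n_{\ell-1}<n\le n_\ell$. By $(\ast)$, the layers above $\ell$ give independent fair digits to the first $n$ units. In the other layers, at most $n_1+\dots+n_{\ell-1}+n\le3n$ of these units' $B$-bits are not fresh. Thus $(X_1,\dots,X_n)$ has a Lebesgue density bounded above by $2^{3n}$.

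The density is at least $2^{-\ell}$, because the sample is i.i.d. when the first $\ell$ coins show tails. Assumption 3 follows. Mutual information is at most the divergence of the joint law from any product law. Comparing with Lebesgue measure gives $\mathcal I_n\le3n\log2$.

*The learner.* Let $n=n_\ell$, and drop the subscript $\ell$ from $A_{i\ell}$, $B_{i\ell}$, $\theta_\ell$ and $d_\ell$. Let $E$ be the event that the $d-1$ training vectors $A_i$ are linearly independent. Then

$$
\mathbb P(E)\ge1-\sum_{s=0}^{d-2}2^{s-d}\ge\frac12 .
$$

On $E$ these vectors span a hyperplane $L$. Let $\hat\theta$ be the lexicographically first solution of $\langle\hat\theta,A_i\rangle=B_i$ for $i\in S_{\rm train}$. Writing $(a,b)$ for layer $\ell$ of $x$, define

$$
h(x)=\alpha_n\,\mathbf 1\{a\notin L\}\,(-1)^{b+\langle\hat\theta,a\rangle},\qquad\hat f=f+h .
$$

Off $E$, and at all other sample sizes, set $h=0$. This learner uses only the training data.

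*The empirical process term.* Suppose $E$ occurs and $i\in S_{\rm eval}$ has $A_i\notin L$. Apply $(\ast)$ with $F=S_{\rm train}\cup\{i\}$. It shows that $B_i$ is fair given $\mathcal A$ and $\mathcal T$. In all other cases $h(X_i)=0$ for $i\in S_{\rm eval}$. Therefore $\mathbb E[h(X_i)\mid\mathcal T]=0$ for every evaluation unit.

If $E$ occurs and the layer is active, it follows that

$$
Z_n=\frac{\alpha_n}N\sum_{i\in S_{\rm eval}}\mathbf 1\{A_i\notin L\}\,(-1)^{\langle\theta+\hat\theta,A_i\rangle}.
$$

The linear form $\langle\theta+\hat\theta,\cdot\rangle$ vanishes on $L$. It is therefore constant on the complement of $L$, which is a single coset. Hence $|Z_n|=\alpha_nM/N$, where $M$ counts the evaluation units with $A_i\notin L$.

Given $E$, the count $M$ is $\mathrm{Binomial}(N,1/2)$, and the coin is independent of $E$. So, along $n=n_\ell$,

$$
\mathbb P\big(|Z_n|\ge\alpha_n/3\big)\ge\tfrac12\mathbb P(E)-\mathbb P(G_\ell^c)-\mathbb P(M<N/3\mid E)\ge\tfrac14-o(1).\qquad∎
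$$

The example also has $\mathsf P_{\rm eval}h=0$, so it applies equally if $Z_n$ is centered at the marginal mean. It has two further consequences.

First, strengthening Assumption 2 alone gives only a trivial theorem. Jensen's inequality always gives $\mathbb EZ_n^2\le\delta_n^2$, so $\delta_n^2=o(1/r_n^2)$ suffices for any data. Taking $\alpha_n=1/r_n$ shows that $\delta_n^2=O(1/r_n^2)$ does not suffice, even under Assumptions 1 and 3.

Second, Theorem 2 needs both the random size and the information bound. Theorem 3 shows that the random size cannot be dropped. For the information bound, replace layer $\ell$ by independent layers of the same kind, one for each dimension $d\in[\epsilon n_\ell,n_\ell]$. Let the learner use the one with $d=T+1$. The proof is unchanged apart from the numerical bounds on the density and on $\mathbb P(G_\ell^c)$, which still tends to zero. Assumptions 1–3 then hold, and the conclusion fails for every distribution of $T$ on $R_n$.

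**Where the original proof fails.** Lemma 2 of BLH asserts that $|(\mathsf P-\mathsf Q)g|\le2\nu\sqrt{D_{\rm KL}(\mathsf P\,\|\,\mathsf Q)}$ when $g$ is sub-exponential with parameter $\nu$ under $\mathsf Q$. Its discriminant argument needs an exponential moment bound for all real $\lambda$, but the hypothesis supplies one only for $|\lambda|\le1/\nu$. For example, let $\mathsf Q$ be standard exponential, let $\mathsf P$ be its shift by $c>0$, and take $g(x)=x$ and $\nu=2$. The lemma then reads $c\le4\sqrt c$, which fails for $c>16$. BLH apply it with a divergence that may be of order $n$.

## 3 Applications

We now apply Theorems 1 and 2 to the three kinds of data that BLH consider. None of these results requires a CLT.

### 3.1 Clustered Data

**Corollary 1 (Independent clusters).** Suppose the units form mutually independent clusters whose sizes satisfy $\sum_jc_j^2=O(n^2/r_n^2)$. Under Definition 1 and Assumption 2, $Z_n=o_{\mathsf P}(1/r_n)$.

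*Proof.* Conditioning on part of each cluster leaves the clusters independent. Thus $H_{ij}=0$ for units in different clusters, and $\Gamma\le2\sum_jc_j^2/N^2=O(1/r_n^2)$. Apply Theorem 1. ∎

Clusters of size at most $C_n$ therefore allow $r_n=\sqrt{n/C_n}$, with arbitrary dependence inside each cluster.

### 3.2 Network and Spatial Data

In network, spatial and multiway cluster models, dependence often arises from a shared latent object $U$. It may be a collection of node shocks, a random field, or a set of row and column effects. Here we use the random fold size.

**Corollary 2 (Shared latent variables).** Suppose the $X_i$ are independent given $U$, and $\sum_iI(X_i;U)=O(n)$. Under the split of Theorem 2 and Assumption 2, $Z_n=o_{\mathsf P}(1/r_n)$.

*Proof.* For each fixed split, the data processing inequality and conditional independence give

$$
I(X_{\rm train};X_{\rm eval})\le I(U;X_{\rm eval})\le\sum_{i\in S_{\rm eval}}I(U;X_i).
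$$

Hence $\mathcal I_n=O(n)$, and Theorem 2 applies. ∎

For instance, let $X_i$ be any measurable function of $\phi_i(U)+\xi_i$, where the $\xi_i$ are standard Gaussian vectors independent of one another and of $U$. Then $I(X_i;U)\le\frac12\mathbb E\|\phi_i(U)\|^2$. Bounded second moments therefore suffice, whatever the degrees or cluster sizes.

### 3.3 Time Series Data

A sequence is $m$-dependent if $(X_i)_{i\le t}$ is independent of $(X_i)_{i>t+m}$ for every $t$. Theorem 3 shows that this joint independence cannot be weakened to independence of pairs in the next result.

**Corollary 3 (Fixed $m$-dependence).** Suppose the data are $m$-dependent for a fixed $m\ge1$. Under Definition 1 and Assumption 2 with $r_n=\sqrt n$, we have $Z_n=o_{\mathsf P}(1/\sqrt n)$.

*Proof.* Suppose that a block of $m$ consecutive evaluation indices lies strictly between evaluation units $i<j$. The data on the two sides of the block are independent, and every training unit lies on one side or the other. Hence $H_{ij}=0$.

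For any fixed $i<j$, there are $b=\lfloor(j-i-1)/m\rfloor$ disjoint blocks of length $m$ between them. Put $b_0=\lfloor N/(2m)\rfloor$ and reveal the fold labels of the first $\min(b,b_0)$ blocks in turn. At least $N/2$ evaluation labels remain at each step. Each block therefore lies wholly in $S_{\rm eval}$ with conditional probability at least $\rho=(N/(2n))^m$, and $\rho\to(2k)^{-m}>0$.

The probability that no block separates $i$ from $j$ is thus at most $(1-\rho)^b+(1-\rho)^{b_0}$. Summing over pairs and adding the diagonal gives

$$
\gamma_n\le\frac2{N^2}\Big(n+\frac{2nm}\rho+n^2(1-\rho)^{b_0}\Big)=O(1/n).
$$

Apply Theorem 1. ∎

## 4 Concluding Remarks

BLH's conclusion does not follow from their assumptions, but it holds at their error rate for a broad range of correlated data. The inequality $\mathbb E|Z_n|\le4\delta_n\gamma_n^{1/4}$ separates the accuracy of the learner from the dependence left after conditioning on the training fold. A marginal CLT does not control the second quantity.

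Our positive results concern $Z_n$ as defined for BLH's main theorem, centered at the conditional mean. BLH's corollaries display the marginal mean instead, and the difference can matter. Suppose the data are independent uniform values, each recorded twice, and let $h(x)=n^{-1/3}\mathbf 1\{x\text{ appears in }X_{\rm train}\}$. Corollary 1 gives $Z_n=o_{\mathsf P}(n^{-1/2})$. Yet $\mathsf P_{\rm eval}h=0$, while the average of $h$ over the evaluation fold is of order $n^{-1/3}$.

Conditional centering moves such leakage between folds into the nuisance bias $N^{-1}\sum_{i\in S_{\rm eval}}\mathbb E[h(X_i)\mid\mathcal T]$. Valid inference still requires a separate bound on that term.
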